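# Extensive-Rank BBP Phase Transition without a Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gap in the singular values is the usual evidence that a signal has separated from noise. We study $p\times q$ matrices $W=W_0+M$, where $W_0$ has one nonzero singular value $\vartheta$ of extensive multiplicity $r$ and $M$ has centered i.i.d. entries of finite variance. Forner, Maloney, and Rosenow mapped the phase boundary at which the limiting density splits. We determine when this splitting produces an actual gap for every such noise. For incoherent signals, an explicit window of the spectrum stays empty once $\vartheta$ exceeds an explicit threshold $\vartheta_*$. The threshold is optimal: for power-law noise with tail exponent $2<\alpha<4$ and $\vartheta\le\vartheta_*$, the gap closes for every choice of signal singular vectors. When $p/q\ge5/4$ and $4/5\le r/q<1$ in the limit, the new boundary equals the Gaussian one. At small rank ratio the $1/3$-scaling law gives way to the divergence $\vartheta_*^2\propto q/r$, and for square matrices $\vartheta_*=\infty$. For incoherent signals, we also treat general signal spectra without outliers and count the eigenvalues that power-law noise places in their gaps.

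## I. Introduction

The number of signal components in a data matrix is often read off from a gap in its singular values. Measured noise, however, may contain rare and very large entries. These can be invisible in a histogram of the spectrum while still producing many individual singular values.

Random matrix theory describes this situation through the signal-plus-noise model $W=W_0+M$. A signal of finite rank detaches from the noise bulk at the Baik–Ben Arous–Péché (BBP) transition [1,2]. A degenerate signal of extensive rank forms a second bulk [3]. Forner, Maloney, and Rosenow [4] computed the resulting phase diagram for Gaussian noise. They found that, at small rank ratio $\tilde r$, the critical signal exceeds the BBP value by a multiple of $\tilde r^{1/3}$. The limiting density is the same for all centered i.i.d. noise of a given variance [5], so one may ask whether the separation of the two bulks is equally general.

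Here we determine how far it extends. Heavy-tailed noise fills the gap of the density from both sides. In a rectangular matrix with an incoherent signal, however, the filling stops at two explicit points. The window between them is protected against all centered i.i.d. noise of the given variance, and exactly $r$ eigenvalues lie above it. The opening of this window defines a second phase boundary, which we compute. We also prove that no orientation of the signal can lower it.

Exact separation for this model has been established for Gaussian entries [6] and under a finite fourth moment [7–9]. With heavier tails, the largest eigenvalues are generated by individual entries, which act as spikes [10,11]. The closest earlier result is Tikhomirov's theorem that the smallest singular value of a rectangular pure-noise matrix converges under two moments [12]; see Ref. [13] for its fluctuations. A related hole at the origin occurs in rectangular free convolution [14]. Recent work also treats spikes of growing rank [15] and extensive-rank denoising with non-Gaussian noise [16].

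We go beyond these results in three ways. First, we prove exact separation between two bulks of the signal-plus-noise model under two moments. Second, we prove a matching lower bound on the signal strength, which shows both where the phase diagram of Ref. [4] survives and where it must be replaced. Third, for incoherent signals we obtain the asymptotic number of eigenvalues in the unprotected part of each gap.

## II. Model

All data matrices are real. We let $p\ge q\to\infty$ with $p/q\to\mathcal A\in[1,\infty)$, and put $c=1/\mathcal A$. Except in Theorem 2, the noise is
$$
M_{ij}=\sigma\xi_{ij}/\sqrt p,\qquad \mathbb E\xi=0,\qquad \mathbb E\xi^2=1, \tag{1}
$$
where $\sigma>0$ and the $\xi_{ij}$ are independent copies of a fixed variable $\xi$. We call the noise *heavy-tailed* if $\mathbb P(|\xi|>y)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$. A normalized Student variable with three degrees of freedom is an example.

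The signal $W_0$ is deterministic and has bounded norm. We assume that the eigenvalue distribution of $W_0^\top W_0$ converges to a law $\rho_0$, and that the largest distance of an eigenvalue from $\operatorname{supp}\rho_0$ tends to zero. A *degenerate* signal has $r$ singular values equal to $\vartheta>0$ and all others zero, with $r/q\to\tilde r\in(0,1)$.

Let $x_1\ge\dots\ge x_q$ be the eigenvalues of $W^\top W$. For any matrix $B$, let $N_B(x)$ count the eigenvalues of $B^\top B$ above $x$, and set
$$
H(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
$$
We abbreviate "with probability tending to one" by w.h.p.

For non-Gaussian noise the singular vectors of the signal matter. Let $\langle\cdot\rangle$ replace each diagonal block by the multiple of the identity with the same trace, and each off-diagonal block by zero. We call $W_0$ *incoherent* if, for every fixed $k\ge1$,
$$
\max_{a,b}\Big|\big(H(W_0)^k-\langle H(W_0)^k\rangle\big)_{ab}\Big|=O\big((\log q)^{-2}\big). \tag{2}
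$$
For a degenerate signal, only $k=1,2$ need checking. Independent Haar-distributed left and right singular vectors satisfy (2) almost surely, since concentration bounds these entries by $O(\sqrt{\log q/q})$.

For $w>0$ outside $\operatorname{supp}\rho_0$, define
$$
G_0(w)=\int\frac{\rho_0(da)}{w-a},\qquad g_0(w)=\frac{1-c}{w}+cG_0(w),\qquad h(w)=\int\frac{a\,\rho_0(da)}{(w-a)^2},
$$
and
$$
\begin{aligned}
\Phi(w)&=w\,(1+c\sigma^2G_0)(1+\sigma^2g_0),\\
\Lambda(w)&=ch+w\sqrt{c\,G_0'g_0'},\\
D(w)&=w\,G_0\,g_0 .
\end{aligned}\tag{3}
$$
The map $\Phi$ is the standard change of variables from the signal spectrum to the observed spectrum [8,17], and $D$ is the $D$-transform of Ref. [2]. We call $w$ *admissible* if $\sigma^2\Lambda(w)<1$. On each interval of admissible points, $\Phi$ is positive and strictly increasing (Appendix A).

## III. Outliers for Heavy-Tailed Noise

We begin with a degenerate signal. For $0<u<1$ we have $\vartheta^2\Lambda(\vartheta^2u)=Y(u)$, where
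$$
Y(u)=\frac{c\tilde r}{(1-u)^2}+u\sqrt{c\,F_{\tilde r}(u)F_{c\tilde r}(u)},\qquad F_a(u)=\frac{1-a}{u^2}+\frac{a}{(1-u)^2}. \tag{4}
$$
The function $Y$ is strictly convex. The gap of the limiting density consists of the points $\Phi(\vartheta^2u)$ with $Y(u)<\vartheta^2/\sigma^2$. The phase boundary of Ref. [4] is therefore
$$
\vartheta_{\rm crit}^2/\sigma^2=\min_{0<u<1}Y(u). \tag{5}
$$

The functions $G_0$ and $g_0$ change sign at $u_1=1-\tilde r$ and $u_2=1-\tilde r/\mathcal A$, respectively. Thus $D<0$ exactly when $u_1<u<u_2$. We restrict the minimization to this interval and define
$$
\vartheta_*^2/\sigma^2=\inf_{u_1<u<u_2}Y(u), \tag{6}
$$
with $\vartheta_*=\infty$ when $\mathcal A=1$. For $\vartheta>\vartheta_*$, the *protected window* is
$$
(x_-,x_+)=\big\{\Phi(\vartheta^2u):\ u_1<u<u_2,\ Y(u)<\vartheta^2/\sigma^2\big\}. \tag{7}
$$

**Theorem 1.** *Let the signal be degenerate.*

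*(i) Suppose that $\vartheta>\vartheta_*$ and $W_0$ is incoherent. For every noise of the form (1) and every compact interval in $(x_-,x_+)$, w.h.p. no eigenvalue lies in the interval and exactly $r$ lie above it. If the noise is heavy-tailed, then $x_{r+1}\to x_-$ and $x_r\to x_+$ in probability.*

*(ii) Suppose that $\vartheta\le\vartheta_*$ and the noise is heavy-tailed. Then $x_r-x_{r+1}\to0$ in probability, whatever the singular vectors of $W_0$.*

*(iii) Suppose that $W_0$ is diagonal and the noise is heavy-tailed. Then $x_r-x_{r+1}\to0$ in probability for every $\vartheta$.*

Part (iii) shows that (i) needs some condition on the singular vectors. Part (ii) shows that incoherent vectors attain the best possible threshold.

The new boundary can be evaluated. Put $\varrho_k=(1-u_k)/u_k$ and
$$
b_1=\sqrt{1+(\mathcal A-1)\varrho_1},\qquad b_2=\sqrt{1-(1-c)\varrho_2}.
$$
For $\mathcal A>1$, Appendix A gives
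$$
\frac{\vartheta_*^2}{\sigma^2}=
\begin{cases}
(1+b_1)/(\mathcal A\tilde r), & \sqrt{\varrho_1}\le1+1/b_1,\\[2pt]
\mathcal A(1+b_2)/\tilde r, & \sqrt{\varrho_2}\ge1+1/b_2,\\[2pt]
\vartheta_{\rm crit}^2/\sigma^2, & \text{otherwise}.
\end{cases}\tag{8}
$$
The first case applies exactly when $\tilde r\le\tilde r_*(\mathcal A)$, for a number $\tilde r_*(\mathcal A)\in(1/2,4/5)$. The second case requires $\tilde r>4\mathcal A/5$.

This phase diagram has three notable features.

1. For $\mathcal A\ge5/4$, the two boundaries coincide precisely when $\tilde r\ge\tilde r_*(\mathcal A)$. In this range, two moments suffice all the way down to the Gaussian transition. For example, $\tilde r_*(2)\approx0.70$.

2. For $\mathcal A>1$ and $\tilde r\to0$, we have $\vartheta_*^2\sim2\sigma^2/(\mathcal A\tilde r)$. The threshold diverges in the regime where the Gaussian boundary obeys the $1/3$ law.

3. For square matrices, no fixed signal strength opens a gap against heavy-tailed noise.

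As an example, take $\mathcal A=2$, $\tilde r=0.2$, and $\sigma=1$, the parameters of Fig. 1 in Ref. [4]. Then
$$
\vartheta_{\rm crit}^2\approx1.81,\qquad \vartheta_*^2=\tfrac52+\tfrac54\sqrt5\approx5.30 .
$$
The gap displayed there at $\vartheta^2=4$ fills completely under the Student noise above, although the limiting density is unchanged.

The mechanism is already visible for a single noise entry of size $y$. Added to an incoherent signal, it creates an eigenvalue near each solution of $y^2D(w)=1$. Heavy-tailed noise supplies entries of every fixed size, so it reaches every point with $D>0$. Where $D<0$, no real $y$ solves the equation.

To prove this for all entries at once, we split the noise into a bounded part and an independent part of small variance. The bounded part transports eigenvalues by $\Phi$ (Appendix B). Up to a small error in norm, the other part occupies a small random submatrix. On the corresponding coordinates the resolvent is nearly scalar in each block, and an inertia identity applies (Appendix C). The lower bound uses an approximate eigenvector (Appendix D).

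## IV. Large Signals

Let $\mathcal A>1$. Once $\vartheta^2/\sigma^2>\max\{Y(u_1),Y(u_2)\}$, the endpoints of the window are the images of the zeros of $G_0$ and $g_0$. Equation (3) then gives the exact expressions
$$
x_-=(1-\tilde r)\vartheta^2+\sigma^2(1-c),\qquad x_+=(1-c\tilde r)\vartheta^2-\sigma^2(1-c). \tag{9}
$$
As $\vartheta/\sigma\to\infty$, the protected fraction of the interval $(0,\vartheta^2)$ thus tends to $\tilde r(1-1/\mathcal A)$.

For sufficiently weak symmetric noise, the window survives even without a variance.

**Theorem 2.** *Let $W_0$ be degenerate and incoherent, let $\mathcal A>1$, and fix $u_1\vartheta^2<w_1<w_2<u_2\vartheta^2$. There is $\eta>0$ with the following property. If the entries of $M$ are i.i.d. and symmetric, with a law that may depend on $q$, and*
$$
p\,\mathbb E\min(M_{11}^2,1)\le\eta^2,
$$
*then $N_W(w_1)=N_W(w_2)=r$ w.h.p.*

This covers Cauchy entries of scale $\epsilon/p$ for small fixed $\epsilon$, since the left-hand side then tends to $4\epsilon/\pi$. The gap persists even though the norm of the noise diverges.

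## V. Arbitrary Signal Matrices

The sign of $D$ plays the same role for every signal distribution allowed in Sec. II.

**Theorem 3.** *Let $w$ be admissible.*

*(a) If $D(w)<0$ and $W_0$ is incoherent, then $N_W(\Phi(w))=N_{W_0}(w)$ w.h.p., for every noise of the form (1).*

*(b) If $D(w)>0$ and the noise is heavy-tailed, then $\min_i|x_i-\Phi(w)|\to0$ in probability. Incoherence is not required.*

*(c) If, in addition to the assumptions of (b), $W_0$ is incoherent, then in probability*
$$
\frac{N_W(\Phi(w))-N_{W_0}(w)}{m_q}\longrightarrow\operatorname{sgn}\big(G_0(w)\big)\,\big[\sigma^2D(w)\big]^{\alpha/2}, \tag{10}
$$
*where $m_q=pq\,\mathbb P(|\xi|>\sqrt p)=q^{2-\alpha/2+o(1)}$.*

The condition $D<0$ reads $1-\mathcal A<wG_0(w)<0$. On each gap of $\rho_0$, the function $wG_0$ decreases and $\Lambda$ is convex, so each gap gives at most one protected window. If $\rho_0$ has finitely many atoms, $\mathcal A>1$, and $\sigma$ is small, there is a window between every two consecutive atoms.

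Equation (10) also shows why the limiting density misses the filling. The number of eigenvalues in the gap diverges, but it is $o(q)$.

## VI. Discussion

We have determined when the extensive-rank BBP transition yields a gap for all centered i.i.d. noise of a given variance. For incoherent signals, the threshold minimizes the same convex function as the Gaussian threshold, over the interval where $G_0$ and $g_0$ have opposite signs. Every heavy-tailed law in the sense of Sec. II attains this bound, independently of its exponent. The exponent controls only the number and distribution of the eigenvalues that enter the gap.

Our lower bound concerns the spectrum of the unprocessed data. It does not restrict methods that first trim or transform large entries. For noise of infinite variance, Theorem 2 proves that a protected phase exists but does not locate its boundary.

## Appendix A: Details on the Phase Boundary

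*Admissible points.* The identities $(wG_0)'=-h$ and $(wg_0)'=-ch$ give
$$
\Phi'=(1-\sigma^2ch)^2-\sigma^4cw^2G_0'g_0'. \tag{A1}
$$
Since $|g_0'|\ge c|G_0'|$, we also have
$$
\Lambda\ge c\int\frac{a+w}{(w-a)^2}\,\rho_0(da)\ge c|G_0|. \tag{A2}
$$
Admissibility therefore implies $\Phi'>0$ and $1+\sigma^2g_0\ge1+c\sigma^2G_0>0$.

Conversely, suppose that $\Phi'>0$ and $1+c\sigma^2G_0>0$. The expression
$$
\frac{\Phi'}{\Phi}=\frac1w-\frac{c|G_0'|}{\sigma^{-2}+cG_0}-\frac{|g_0'|}{\sigma^{-2}+g_0}
$$
increases as $\sigma$ decreases. Hence (A1) does not vanish at any smaller noise level, which forces $\sigma^2\Lambda<1$.

Finally,
$$
\Lambda=ch+\Big[\big(cw|G_0'|\big)^2+c(1-c)|G_0'|\Big]^{1/2}.
$$
On a gap of $\rho_0$, the functions $h$ and $w|G_0'|$ are integrals of convex functions. The function $|G_0'|^{1/2}$ is an $L^2$ norm of positive convex functions. Thus $\Lambda$ is convex. For a degenerate signal it is strictly convex, because $h$ is.

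*Evaluation of the boundary.* We use the known description of the limiting law for a degenerate signal (Ref. [17] and Theorem 1.3 of Ref. [8]). Its support has at most two components, and the gap between them is the image under $\Phi$ of
$$
\{0<w<\vartheta^2:\ \Phi'(w)>0,\ 1+c\sigma^2G_0(w)>0\}.
$$
The equivalence just proved gives (5).

Write $F=F_{\tilde r}$ and $Q=u^2F_{c\tilde r}$. At $u=u_1$,
$$
F=\frac1{\tilde r(1-\tilde r)},\qquad \frac{F'}F=\frac{2(1-\varrho_1)}{\tilde r},\qquad Q=\frac{cb_1^2}{\varrho_1},\qquad \frac{Q'}Q=\frac{2}{\tilde rb_1^2}.
$$
Consequently,
$$
Y(u_1)=\frac{c(1+b_1)}{\tilde r},\qquad Y'(u_1)=\frac{cb_1}{\tilde r^2}\Big[\Big(1+\frac1{b_1}\Big)^2-\varrho_1\Big].
$$
Formula (4) has the algebraic symmetry $Y_{c,\tilde r}=c\,Y_{1/c,\,c\tilde r}$, which yields
$$
Y(u_2)=\frac{1+b_2}{c\tilde r},\qquad Y'(u_2)=\frac{b_2}{c^2\tilde r^2}\Big[\Big(1+\frac1{b_2}\Big)^2-\varrho_2\Big].
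$$
Convexity now proves (8).

For $\mathcal A>1$, the quantity $1+1/b_1-\sqrt{\varrho_1}$ strictly decreases with $\tilde r$. It is positive at $\tilde r=1/2$ and negative at $\tilde r=4/5$, and its zero defines $\tilde r_*$. Since $b_2<1$, the second case of (8) requires $\varrho_2>4$, that is, $\tilde r>4\mathcal A/5$.

*Proof of Theorem 1 from Theorem 3.* Applying Theorem 3(a) at two points of the window that enclose the given interval proves the first assertion of (i).

Now let the noise be heavy-tailed. The empirical eigenvalue distribution converges to the same limit as for Gaussian noise [5], so every point of its support is approached by eigenvalues. By Theorem 3(b), so is every gap point with $D>0$. Since $D$ has at most two zeros, a finite net shows that the eigenvalues become dense, in probability, in the convex hull of the support with the window removed. Because $0<\tilde r<1$, both $x_r$ and $x_{r+1}$ lie within $o(1)$ of this convex hull. This proves the rest of (i). It also proves (ii), where the window is empty.

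For a diagonal signal, Appendix D proves the conclusion of Theorem 3(b) at every admissible point. The same argument then gives (iii). ∎

## Appendix B: Details on the Bounded Part of the Noise

Write $n_B(\tau)=N_B(\tau^2)$ for the number of singular values above $\tau>0$. Weyl's inequality gives $n_{B+E}(\tau+\|E\|)\le n_B(\tau)$. We use two published results.

**(F1)** [19] If the entries of $\sqrt p\,Z$ are i.i.d. with a fixed bounded centered law of variance $t$, then $\|Z\|\to\sqrt t\,(1+\sqrt c)$ in probability.

**(F2)** (Ref. [20], Sec. 2.3.2, building on Ref. [21].) For such $Z$ and any deterministic $B$, the spectrum of $H(B+Z)$ lies w.h.p. within $O(p^{-1/6}\log p)$ of the spectrum of
$$
H(B)\otimes1+\sqrt{t/p}\,\sum_{i,j}H(e_ie_j^\top)\otimes\mathsf s_{ij},
$$
where the $\mathsf s_{ij}$ are free standard semicircular variables. Both the error and the probability bound are uniform in $B$, with no restriction on $\|B\|$.

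The following resampling decomposition is of the kind used in Refs. [13,18].

**Lemma 1.** *For every $\eta>0$, the noise (1) can be realized as $M=Z+T+E$ with these properties:*

- *$Z$ and $T$ are independent.*
- *$Z$ is as in (F1), with $|t-\sigma^2|\le\eta$.*
- *The entries of $\sqrt p\,T$ are i.i.d. with a fixed centered law of variance at most $\eta^2$.*
- *$\max_{i,j}|T_{ij}-M_{ij}|=O(p^{-1/2})$, and $\|E\|\le\eta$ w.h.p.*

*Proof.* Let $\chi$ be the indicator of $|\xi|>K$. Put $\xi'=\xi$ when $\chi=0$. Otherwise, draw $\xi'$ independently from the law of $\xi$ conditioned on $|\xi|\le K$. Then $\xi'$ is independent of $\chi\xi$, and
$$
\xi=\xi'+\chi\xi-\chi\xi'.
$$
Center the three terms and multiply them by $\sigma/\sqrt p$. As $K\to\infty$, their variances before rescaling tend to $1$, $0$, and $0$. The first and third terms are bounded, so (F1) completes the proof. ∎

From now on, $B=W_0+T$. Its norm need not be bounded.

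**Lemma 2.** *Let $w_1<w_2$ belong to one interval of admissible points. For all sufficiently small $\eta$, w.h.p.*
$$
N_W(\Phi(w_2))\le N_B(w_1),\qquad N_B(w_2)\le N_W(\Phi(w_1)).
$$

*Proof.* Fix an admissible $w$, and put $\theta=\sqrt w$ and $\lambda=\sqrt{\Phi(w)}$. Since $\Phi$ is strictly increasing, it suffices to show that, for each small $\delta$ and all sufficiently small $\eta$, w.h.p.
$$
n_W(\lambda+\delta)\le n_B(\theta)\le n_W(\lambda-\delta). \tag{B1}
$$
Take $\delta<\theta$ so small that $W_0$ eventually has no singular value in $[\theta-\delta,\theta+\delta]$. Condition on $T$. By the law of large numbers, we may assume $\|T\|_F^2\le2\eta^2q$.

*Step 1: clearing a neighborhood of $\theta$.* Move the singular values of $B$ in $(\theta-\delta/4,\theta]$ down to $\theta-\delta/4$, and those in $(\theta,\theta+\delta/4)$ up to $\theta+\delta/4$. The resulting matrix $B'$ satisfies
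$$
\|B'-B\|\le\delta/4,\qquad n_{B'}(\theta)=n_B(\theta).
$$
The ordered singular values obey $|s_i(B')-s_i(W_0)|\le2|s_i(B)-s_i(W_0)|$. Mirsky's inequality therefore gives
$$
\frac1q\sum_i|s_i(B')-s_i(W_0)|^2\le8\eta^2 .
$$

For the rest of this proof, let $c=q/p$, and let $G,g,h,\Lambda$ be the quantities of Sec. II computed at $w$ from the empirical law of $B'^\top B'$. The integrands defining $G$, $G'$, and $h$ are Lipschitz in the singular value outside the cleared interval. These quantities thus differ from their counterparts for $\rho_0$ by $O_\delta(\eta)+o(1)$. For small $\eta$ and large $q$, it follows that $t\Lambda\le1-\kappa$ with a fixed $\kappa>0$.

For $0\le v\le t$, define
$$
a_1=1+vcG,\qquad a_2=1+vg,\qquad \lambda_v=\sqrt{wa_1a_2},\qquad \omega_k=\lambda_v/a_k .
$$
By (A2), $a_2\ge a_1\ge\kappa$. We also have $\omega_1\omega_2=w$ and $\lambda_0=\theta$. For small $\eta$, $|\lambda_t-\lambda|\le\delta/4$.

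*Step 2: a gap in the free model.* We use a Fock-space factorization in the spirit of Ref. [22]. Realize $\mathsf s_{ij}=\ell_{ij}+\ell_{ij}^*$ by creation operators satisfying $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$. Set
$$
\Gamma=\sqrt{v/p}\,\sum_{i,j}H(e_ie_j^\top)\otimes\ell_{ij},\qquad \mathsf H_v=H(B')+\Gamma+\Gamma^*,
$$
where factors $\otimes1$ are suppressed. For a matrix $U$ of size $p+q$, direct multiplication gives
$$
\Gamma^*U\Gamma=\mathcal S(U)+\frac vp\begin{pmatrix}0&U_{21}^\top\\U_{12}^\top&0\end{pmatrix},\qquad
\mathcal S(U)=\frac vp\begin{pmatrix}\operatorname{Tr}U_{22}\,\mathbb 1_p&0\\0&\operatorname{Tr}U_{11}\,\mathbb 1_q\end{pmatrix}.
$$
The off-diagonal term has norm $O(\|U\|/p)$.

Let $\Omega=\operatorname{diag}(\omega_1\mathbb 1_p,\omega_2\mathbb 1_q)$ and $R=(\Omega-H(B'))^{-1}$. With $J=(\Omega/\theta)^{1/2}$ we have $R^{-1}=J(\theta-H(B'))J$, so $\|R\|$ is bounded uniformly in $v$, $q$, and $T$. The blocks of $R$ are
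$$
R_{11}=\omega_2(w-B'B'^\top)^{-1},\qquad R_{22}=\omega_1(w-B'^\top B')^{-1},\qquad R_{12}=B'(w-B'^\top B')^{-1}.
$$
Hence $\Omega+\mathcal S(R)=\lambda_v$, and
$$
\lambda_v-\mathsf H_v=(1-R\Gamma)^*R^{-1}(1-R\Gamma)+O(1/p) \tag{B2}
$$
in operator norm.

The map $\Psi(U)=\mathcal S(RUR)$ acts on block-scalar matrices through
$$
v\begin{pmatrix}ch&c\,\omega_1^2|G'|\\ \omega_2^2|g'|&ch\end{pmatrix}.
$$
This matrix has bounded entries and spectral radius $v\Lambda\le1-\kappa$. There is therefore a fixed $k$ with $\|\Psi^k(1)\|\le1/8$. Since
$$
\big((R\Gamma)^k\big)^*(R\Gamma)^k=\Psi^k(1)+O(1/p),
$$
we obtain $\|(R\Gamma)^k\|\le1/2$ for large $q$. Thus $1-R\Gamma$ has a uniformly bounded inverse. By (B2), the distance from $\lambda_v$ to the spectrum of $\mathsf H_v$ is at least some $\gamma>0$, independent of $v$, $q$, and $T$.

*Step 3: switching on the noise.* We follow the continuation argument used for exact separation [8]. By (F2), for each fixed $v$, w.h.p. the matrix $B'+\sqrt{v/t}\,Z$ has no singular value within $\gamma/2$ of $\lambda_v$. By (F1), we can choose a fixed finite grid in $[0,t]$ such that w.h.p. the singular values and $\lambda_v$ each move by less than $\gamma/8$ between neighboring grid points. The number of singular values above $\lambda_v$ is then constant along the grid. Therefore, w.h.p.
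$$
n_{B'+Z}(\lambda_t)=n_B(\theta).
$$
Finally, $\|W-B'-Z\|\le\delta/4+\eta$ w.h.p., and Weyl's inequality gives (B1). ∎

## Appendix C: Details on the Protected Window

We need two further results.

**(F3)** (Ref. [23], Theorem 1.1.) Let a $p\times p$ matrix have i.i.d. centered entries of variance at most $\eta^2/p$, and let $0<\varepsilon\le1/6$. With probability at least $1-7e^{-\varepsilon p/12}$, setting some $\varepsilon p\times\varepsilon p$ submatrix to zero leaves a matrix of norm at most $C\eta\,\varepsilon^{-1/2}\log(1/\varepsilon)$. Here $C$ is an absolute constant.

**(F4)** (Ref. [24]; see Theorem 5 of Ref. [25], followed by Markov's inequality.) For every $\beta>0$ there is $\pi_0>0$ with the following property. Let $\Delta$ be a $d\times d$ matrix with $\|\Delta\|\le1$ and entries $O((\log d)^{-2})$. Retain each index independently with probability $\pi_0$. Then the resulting principal submatrix has norm at most $\beta$ w.h.p.

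**Lemma 3.** *Let $W_0$ be incoherent, let $w>0$ lie outside $\operatorname{supp}\rho_0$ with $D(w)\ne0$, and let $\delta>0$ be small. There is $\eta>0$ such that the following holds for every $T$ with i.i.d. centered entries of variance at most $\eta^2/p$, whose law may depend on $q$.*

*W.h.p. we can write $T=X+E'$, where $X$ retains the entries of a submatrix of $T$ and $\|E'\|\le\delta$, in such a way that:*

*(i) If $D(w)<0$, then $N_{W_0+X'}(w)=N_{W_0}(w)$ for every $X'$ supported on that submatrix.*

*(ii) If $D(w)>0$ and $\tau=D(w)^{-1/2}$, then*
$$
n_X(\tau+\delta)\le\operatorname{sgn}(G_0(w))\,\big[N_{W_0+X}(w)-N_{W_0}(w)\big]\le n_X(\tau-\delta).
$$

*Proof.* Put $\theta=\sqrt w$ and
$$
R=(\theta-H(W_0))^{-1},\qquad \bar R=\operatorname{diag}(\theta g_0\mathbb 1_p,\ \theta G_0\mathbb 1_q).
$$
Then $\|\langle R\rangle-\bar R\|\to0$. Fix a small $\beta>0$. Approximate $(\theta-x)^{-1}$ by a polynomial, uniformly on a compact set that avoids $\theta$ and eventually contains the spectrum of $H(W_0)$. Condition (2) then expresses $R-\bar R$ as a matrix of norm $O(\beta)$ plus a matrix of bounded norm with entries $O((\log q)^{-2})$. By (F4), for a sufficiently small $\pi_0\le1/2$, a random restriction of $R-\bar R$ has norm $O(\beta)$ w.h.p.

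Regard $T$ as the first $q$ columns of a square matrix, and apply (F3) with $\varepsilon=c\pi_0/4$. For small $\eta$, this gives $\|E'\|\le\delta$. Choose row and column sets $I_1,I_2$, each of size $\lceil\varepsilon p\rceil$, that contain the selected submatrix.

We make this selection after independent uniform permutations of the rows and columns of $T$, and then undo the permutations. The permuted matrix is independent of the permutations, so $I_1$ and $I_2$ are independent uniform subsets. Their densities are eventually below $\pi_0/2$. Their disjoint union $I$ can therefore be coupled to lie w.h.p. inside the random set of (F4). This gives $\|R_I-\bar R_I\|=O(\beta)$. For small $\beta$, the matrix $R_I$ is invertible and
$$
\bar R_I^{-1}-C\beta\preceq R_I^{-1}\preceq\bar R_I^{-1}+C\beta, \tag{C1}
$$
with $C$ independent of $\beta$.

Let $\nu$ count negative eigenvalues. Because $R_I$ is invertible, so is the block of $\theta-H(W_0)$ complementary to $I$, and its Schur complement is $R_I^{-1}$. A matrix $X'$ supported on $I_1\times I_2$ changes only the $I$ block. Additivity of inertia gives
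$$
N_{W_0+X'}(w)-N_{W_0}(w)=\nu\big(R_I^{-1}-H(X')_I\big)-\nu\big(R_I^{-1}\big). \tag{C2}
$$

Both bounds in (C1) have the form $\operatorname{diag}(\gamma_1\mathbb 1,\gamma_2\mathbb 1)$, where $\gamma_1\gamma_2=1/D(w)+O(\beta)$. After subtracting $H(X')_I$, the singular value decomposition reduces each bound to blocks
$$
\begin{pmatrix}\gamma_1&-s\\-s&\gamma_2\end{pmatrix},
$$
one for each singular value $s$ of $X'$ restricted to $I_1\times I_2$.

If $D<0$, every block has exactly one negative eigenvalue, whatever the value of $s$. Monotonicity of $\nu$ and (C2) prove (i).

If $D>0$, both $\gamma_k$ have the sign of $G_0$. As $s$ passes $\sqrt{\gamma_1\gamma_2}$, the number of negative eigenvalues of the block changes by $\operatorname{sgn}G_0$. Taking $\beta$ small in terms of $\delta$ proves (ii). ∎

*Proof of Theorem 3(a).* Choose $w_-<w<w_+$ so that $[w_-,w_+]$ is admissible and $D$ has constant sign on it. Apply Lemma 3 at $w_\pm$ with small $\delta$, obtaining matrices $X_\pm$. Lemma 2, applied at intermediate points, and Weyl's inequality give w.h.p.
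$$
N_{W_0+X_+}(w_+)\le N_W(\Phi(w))\le N_{W_0+X_-}(w_-). \tag{C3}
$$
For large $q$, the count $N_{W_0}$ is constant on $[w_-,w_+]$. If $D<0$, both outer terms therefore equal $N_{W_0}(w)$. ∎

*Proof of Theorem 2.* Let $T$ be $M$ with its entries clipped to $[-1,1]$. These entries are centered and have variance at most $\eta^2/p$. Apply Lemma 3 with a small $\delta<1$, at one point slightly below $w_1$ and at one slightly above $w_2$.

Since $\|E'\|<1$, every clipped entry belongs to the selected submatrix. Hence $M=X'+E'$ with $X'$ supported there. Part (i) of the lemma and Weyl's inequality give $r\le N_W(w_2)\le N_W(w_1)\le r$. ∎

## Appendix D: Details on the Filling of the Gap

Throughout this appendix the noise is heavy-tailed and $T$ is the matrix from Lemma 1. Regular variation gives
$$
pq\,\mathbb P(|T_{ij}|>\tau)=(1+o(1))\,m_q\,(\sigma/\tau)^\alpha, \tag{D1}
$$
uniformly for $\tau$ in compact subsets of $(0,\infty)$. Here $m_q\to\infty$ and $m_q=o(q)$.

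*Proof of Theorem 3(b).* Let $\theta=\sqrt w$ and $R=(\theta-H(W_0))^{-1}$. We use $i$ for indices in the first block and $j$ for indices in the second. The constants below do not depend on $\eta$.

The norm of $R$ is bounded, and the averages of $R_{ii}$ and $R_{jj}$ tend to $\theta g_0$ and $\theta G_0$. These limits are nonzero and have the same sign. Thus, for some $\kappa>0$, a fixed positive fraction of the pairs $(i,j)$ satisfy
$$
R_{ii}R_{jj}>0,\qquad |R_{ii}|\ge\kappa,\qquad |R_{jj}|\ge\kappa. \tag{D2}
$$
Since $\sum_{i,j}R_{ij}^2=O(q)$, all but $o(q^2)$ pairs also satisfy $|R_{ij}|\le q^{-1/4}$. Call a pair with all these properties *resonant* if, in addition,
$$
\Big||T_{ij}|-(R_{ii}R_{jj})^{-1/2}\Big|\le\eta .
$$
By (D1) and independence, a resonant pair exists w.h.p.

Condition on the first resonant pair $(i,j)$ in a fixed ordering, and on its value $T_{ij}=y$. Let $T'$ be $T$ with this entry set to zero. The other entries remain independent. For each of them, the conditioning excludes at most a bounded set of values of probability $o(1/p)$. Their conditional means are therefore uniformly $o(1/p)$, and their variances are at most $2\eta^2/p$. For any vector $\psi$ determined by the conditioning, it follows that
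$$
\mathbb E\|H(T')\psi\|^2\le(2\eta^2+o(1))\|\psi\|^2. \tag{D3}
$$

Take $\psi=R(e_i+yR_{ii}e_j)$. Its norm is bounded above and bounded away from zero. Moreover,
$$
\big[\theta-H(W_0)-y(e_ie_j^\top+e_je_i^\top)\big]\psi=(1-y^2R_{ii}R_{jj})\,e_i+o(1),
$$
and the right-hand side has norm $O(\eta)+o(1)$. Combining this with (D3) and Markov's inequality gives, for $0<\delta<\theta$,
$$
\mathbb P\Big(\min_k|s_k(B)-\theta|>\delta\Big)\le C\eta^2/\delta^2+o(1). \tag{D4}
$$

Choose admissible points $w_0<w_1<w<w_2<w_3$ arbitrarily close to $w$. By (D4) with small $\delta$, and by Lemma 2, with probability at least $1-C\eta^2/\delta^2-o(1)$ we have
$$
N_W(\Phi(w_3))\le N_B(w_2)<N_B(w_1)\le N_W(\Phi(w_0)).
$$
On this event an eigenvalue lies in $(\Phi(w_0),\Phi(w_3)]$. The law of $W$ does not depend on $\eta$, so letting $\eta\to0$ proves the claim. ∎

The assumption $D>0$ was used only to obtain (D2). For a diagonal degenerate signal, every zero row and every zero column has diagonal resolvent entry $1/\theta$. Hence (D2) holds for a positive fraction of pairs at every admissible $w$, as needed for Theorem 1(iii).

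*Proof of Theorem 3(c).* We first count the singular values of $T$. Write $T=T^{\le}+T^{>}$ according to whether an entry has modulus at most $\eta$.

The mean of each entry of $T^{\le}$ has modulus at most $\eta^{-1}\mathbb E[T_{ij}^2;\,|T_{ij}|>\eta]=o(1/p)$. Thus $\|\mathbb ET^{\le}\|=o(1)$.

Put $\zeta=(\alpha-2)/2$, so that $\xi$ has a finite moment of order $2+\zeta$. In any row or column, the variables $(T^{\le}_{ij}/\eta)^2$ lie in $[0,1]$. Their sum has mean at most $1$ and variance $V=O_\eta(p^{-\zeta/2})$. By Bennett's inequality, the sum exceeds $1+K$ with probability at most $(eV/K)^K$. This is $O_\eta(p^{-4})$ for $K=8/\zeta$.

Seginer's theorem [26] bounds the expected norm of a centered i.i.d. matrix by an absolute constant times the expected largest Euclidean norm of a row or column. Since these norms are always $O(\eta\sqrt p)$ here, we obtain
$$
\mathbb E\|T^{\le}\|\le C_\alpha\eta+o(1). \tag{D5}
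$$

By (D1), the expected number of nonzero entries of $T^{>}$ that share a row or column with another is $O_\eta(m_q^2/q)=o(m_q)$. Deleting them changes the counting function by at most their number. The nonzero singular values of the remaining matrix are the moduli of its nonzero entries. Binomial concentration and (D1) give, for each $\tau>\eta$,
$$
n_{T^{>}}(\tau)/m_q\longrightarrow(\sigma/\tau)^\alpha\quad\text{in probability}. \tag{D6}
$$

Now apply (C3) and Lemma 3(ii), with $\tau_\pm=D(w_\pm)^{-1/2}$. By (D5), we have $\|X_\pm-T^{>}\|\le2\delta$ with probability at least $1-C_\alpha\eta/\delta-o(1)$. On this event, the quantity
$$
\operatorname{sgn}(G_0)\,\big[N_{W_0+X_\pm}(w_\pm)-N_{W_0}(w)\big]
$$
lies between $n_{T^{>}}(\tau_\pm+3\delta)$ and $n_{T^{>}}(\tau_\pm-3\delta)$. Divide by $m_q$ and use (D6). Taking the limits $q\to\infty$, $\eta\to0$, $\delta\to0$, and $w_\pm\to w$, in this order, proves (10). ∎
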